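# Persistent Surveillance for Multi-distribution Learning: A Cubic Trade-off Between Monitoring Cycles and Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot patrolling a fixed cycle of $n$ stations is often asked to record equally many events at each, so that its data represent the whole environment. We study a goal behind this requirement: learning one randomized predictor whose worst-station loss is within $\epsilon$ of the best in a class of at most $e^d$ models. Events arrive at constant unknown Poisson rates $\lambda_i$ and carry independent examples. Let $\Lambda=\sum_i1/\lambda_i$. We give a policy that succeeds with probability $2/3$, uses at most $P$ cycles, and has expected observation time $O\big((d/\lambda_{\min}+\Lambda\log n+\Lambda d/P^3)/\epsilon^2\big)$. For every rate vector we prove a worst-case lower bound that matches it apart from the $\log n$, provided $n\ge2$, $d\ge20$ and $\epsilon\min\{P,d^{1/3},n^{1/3}\}\le1/48$. In this range, near-optimal agnostic multi-distribution learning of finite classes therefore needs $\min\{d,n\}^{1/3}$ rounds of adaptive sampling, up to logarithmic factors, and this many suffice. The previous upper bound was $\tilde O(\sqrt n)$, and it was open whether subpolynomially many rounds could suffice.

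**Keywords:** persistent monitoring, multi-distribution learning, rounds of adaptivity, sample complexity, mobile robots

## 1 Introduction

Monitoring robots often gather training data. A vehicle that visits several sites may be collecting examples for a detector that must later work at all of them. The sites differ both in how often events occur and in what those events look like, and neither is known beforehand. Baykal et al. [1] address this variety by asking for balanced event counts along a fixed cyclic path, with a new plan after each cycle.

Balance is safe, but it can be expensive. For a class of $e^d$ models, estimating every model's loss at every station takes about $nd/\epsilon^2$ events. A learner that can jump freely between stations needs only about $(d+n)/\epsilon^2$, because it discovers which stations matter [5]. A robot cannot jump. If it finds that an earlier station deserved more attention, it must drive another cycle. We ask how quickly extra cycles remove the cost of balance.

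The answer is an inverse cube. Under the conditions in the abstract, and apart from one factor of $\log n$, the least observation time with $P$ cycles has order

$$
\frac1{\epsilon^2}\left(\frac d{\lambda_{\min}}+\Lambda+\frac{\Lambda d}{P^3}\right).\tag{1}
$$

Our contributions are as follows.

1. A policy attaining this bound for every finite class and bounded loss. It needs no knowledge of the rates, and it fixes its event quotas before each cycle (Theorem 1).
2. A lower bound for every rate vector, under the stated conditions on $n$, $d$ and $\epsilon$. It covers policies that know the rates, react to each event, and output arbitrary randomized classifiers (Theorem 2).
3. The optimal order of total mission time, travel included, for small $\epsilon$ and up to the same $\log n$ (Corollary 1).
4. The trade-off between samples and rounds in agnostic multi-distribution learning, for finite classes and, when $\epsilon$ is small enough, for VC classes (Corollaries 2 and 3).

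### 1.1 Related Work

Cyclic monitoring of Poisson events is studied in [2] for known rates, in [1] for unknown rates, and in [3] for time-varying rates. These papers evaluate a policy by event counts, delays or rate estimates. We keep the route and arrival model of [1], but evaluate what can be learned from the recorded events. Our robot leaves a station when it has met a quota, a form of feedback that [2] examines in simulation.

Learning one predictor for several distributions goes back to [4]. For finite classes with unrestricted adaptivity, [5] obtains $O((d+n\log n)/\epsilon^2)$ samples and a nearly matching lower bound. The rate is extended to VC classes, up to logarithms, in [6, 7].

The closest work is that of Haghtalab, Montasser and Qiao [8], who limit the number of sampling rounds. In the realizable case they show that $P$ rounds need roughly $dn^{\Theta(1/P)}/\epsilon$ samples. In the agnostic case they achieve near-optimal sample complexity in $\tilde O(\sqrt n)$ rounds. They also prove polynomial lower bounds in an optimization model that captures most known algorithms, leaving open whether other techniques could use subpolynomially many rounds. Our lower bound applies to all algorithms. Our upper bound improves their exponent from $1/2$ to $1/3$ for finite classes, and for VC classes when $\epsilon\le1/\min\{d,n\}$.

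Several ingredients come from earlier work. We use the two-player dynamics of [5], exponential weights [9], and geometric growth of sample budgets as in [8]. Our balance between scheduled and emergency cycles resembles width reduction [10]. The lower bound hides a sequence of important stations, as in pointer chasing [11] and the oracle bounds of [8]. It also uses the second-moment method on trees [12] and a counting argument from the study of nearly sorted sequences [13]. The new elements are a rule for rationing samples between cycles, and a learning instance in which skipping a link of the hidden sequence has a provable statistical cost.

## 2 Problem Definition

The robot visits stations $1,\dots,n$ in this order, where $n\ge2$. One traversal is a *monitoring cycle* and takes travel time $D>0$. A mission consists of one or more complete cycles. Events occur at station $i$ as an independent Poisson process of rate $\lambda_i>0$, and are recorded only while the robot waits there. Write $\lambda_{\min}=\min_i\lambda_i$ and $\Lambda=\sum_i1/\lambda_i$.

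Each event at station $i$ carries a *mark* drawn from an unknown distribution $\mu_i$, independently of all other marks and all arrival times. A *task* consists of a known class $\mathcal H$ with $|\mathcal H|\le e^d$, $d\ge1$, and a known loss $\ell(h,z)\in[0,1]$. For a distribution $q$ on $\mathcal H$, put

$$
\ell(q,z)=\mathbb E_{h\sim q}\,\ell(h,z),\qquad \ell_i(q)=\mathbb E_{z\sim\mu_i}\,\ell(q,z).
$$

An output $q$ is *accurate* if

$$
\max_i\ell_i(q)\le\min_{h\in\mathcal H}\max_i\ell_i(h)+\epsilon.
$$

In binary classification, marks are pairs $(x,y)$ with $y\in\{-1,1\}$, and the loss is the zero-one loss. There we allow any randomized classifier as output.

A policy may use random coins and everything recorded so far to decide when to leave a station. It must terminate almost surely for all mark distributions. It is *valid* if, for all mark distributions, its output is accurate with probability at least $2/3$. If it records $N_i$ events at station $i$, the compensation formula for Poisson processes gives

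$$
\mathbb E[\text{observation time}]=\sum_i\mathbb E[N_i]/\lambda_i.\tag{2}
$$

**Problem 1 (Learning in $P$ Cycles).** Among valid policies that use at most $P$ cycles, minimize the expected observation time under the worst mark distributions. Let $T^*_{\rm obs}(P)$ be the supremum of this value over tasks.

**Problem 2 (Shortest Learning Mission).** Allow any number of cycles, and add the travel time to the observation time. Let $T^*_{\rm tot}$ be the corresponding value.

## 3 Methods

The robot stores marks without reading them, and a learning procedure reads each stored mark at most once. When the supply from a station runs low, the procedure rations it until the next cycle.

### 3.1 Algorithm for Learning Under Unknown Event Rates

For accuracy $\epsilon\in(0,1)$ and failure probability $\delta\in(0,1)$, set

$$
\eta=\frac{\epsilon}{48},\quad L=\ln\frac{n+3}{\delta},\quad B=\left\lceil\frac L{\eta^2}\right\rceil,\quad K=\left\lceil\frac dL\right\rceil,\quad S=BK,
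$$

$$
Q=\lceil P/2\rceil,\qquad m=\lfloor97S/Q^3\rfloor+1.
$$

Station $i$ has test marks $z_{1,i},\dots,z_{B,i}$, a *stock*, a *reserve*, and an integer *tier* $j_i$. Its *stake* is

$$
\theta_i=\begin{cases}\eta,&\text{if its stock is nonempty},\\ \min\{1,\ \eta(1+Q2^{-j_i})\},&\text{otherwise.}\end{cases}\tag{3}
$$

**Algorithm 1: Collection and learning**

1. Drive one cycle. At every station record $B$ test marks, a stock of $m$ marks and a reserve of $m$ marks. Set all tiers to $0$.
2. Let $p$ be uniform on $\mathcal H$, and let $w$ be uniform on $[n]$.
3. For blocks $t=1,\dots,B$:
   - For steps $s=(t-1)K+1,\dots,tK$:
     - Let $p_s$ and $\theta_{s,i}$ be the current values of $p$ and the stakes.
     - Draw $i\sim w$. With probability $\eta(1-\theta_{s,i})/\theta_{s,i}$, remove a mark $z$ from its stock, or from its reserve if the stock is empty, and update $p(h)\propto p(h)e^{-\theta_{s,i}\ell(h,z)}$.
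     - If $s<S$, and either some reserve is empty or $\lceil S/Q\rceil$ divides $s$, run Algorithm 2.
   - Let $\bar p_t$ and $\bar\theta_{t,i}$ be the averages of $p_s$ and $\theta_{s,i}$ over this block. For all $i$, update
$$w_i\propto w_i\exp\big(\eta[\ell(\bar p_t,z_{t,i})-5\bar\theta_{t,i}]\big).$$
4. Return $q=S^{-1}\sum_sp_s$.

**Algorithm 2: One resupply cycle**

1. At each station $i$ whose stock is empty, increase $j_i$ by one. Record a new stock and a new reserve, each of $4^{j_i}m$ marks, and discard the old reserve.
2. Pass all other stations without waiting.

If a $(P+1)$-st cycle is requested, the policy stops with an arbitrary output. We analyze the procedure without this cutoff and show that it is reached with probability at most $\delta$.

### 3.2 Rationing Between Cycles

Consider a station of tier $0$ whose stock has run out. The learner now reads its marks about $Q$ times less often, and gives each about $Q$ times more weight. This adds variance, for which the station is charged through the term $-5\bar\theta_{t,i}$.

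The charge does little harm to that station, since it lasts for at most a $1/Q$ fraction of the steps. However, it forces all such stations together to carry only $O(1/Q)$ of the average weight $w$. They therefore consume $O(S/Q^2)$ marks, which can empty only $O(Q)$ reserves of size about $S/Q^3$. This is the source of the cube in (1).

## 4 Analysis

We first bound the data that Algorithm 1 collects. We then derive one inequality that controls both its accuracy and its number of cycles. For the lower bound, we construct a hidden chain of stations running against the direction of travel, and show that a policy with few cycles must pay to skip its links. All implied constants are absolute.

### 4.1 Guarantees for the Algorithm

**Lemma 1 (Supplies and stakes).** *At most $8S$ events are recorded after the first cycle. Every station satisfies $\sum_s\theta_{s,i}\le3\eta S$.*

*Proof.* A move from tier $j$ to tier $j+1$ records $8\cdot4^jm$ events and follows the consumption of a stock of $4^jm$ marks. At most $S$ stock marks are consumed in total.

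At each tier, a station begins at most $\lceil S/Q\rceil-1<S/Q$ steps with an empty stock. By (3),
$$\sum_s\theta_{s,i}\le\eta S+\sum_{j\ge0}\eta Q2^{-j}\,\frac SQ=3\eta S.\qquad\square$$

Let $\xi_s$ be the stake of the mark read at step $s$, with $\xi_s=0$ if none is read. Put $V=\sum_s\xi_s^2$ and $v^*=\min_{q'}\max_i\ell_i(q')$, where $q'$ ranges over distributions on $\mathcal H$.

**Lemma 2 (Accuracy and total squared stake).** *With probability at least $1-\delta$, both $\max_i\ell_i(q)\le v^*+\epsilon$ and $V\le97\eta^2S$.*

*Proof.* We use two standard consequences of $e^x\le1+x+x^2$ for $x\le1$. First, exponential weights $\pi_t$ on a finite set $\mathcal A$, with gains $g_t\le1$, satisfy

$$
\sum_tg_t(a)\le\ln|\mathcal A|+\sum_t\langle\pi_t,g_t+g_t^2\rangle\qquad(a\in\mathcal A).\tag{4}
$$

This follows by telescoping the logarithm of the total weight. Second, for bounded adapted variables $X_t\le1$, with probability at least $1-e^{-L}$,

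$$
\sum_tX_t\le\sum_t\mathbb E[X_t+X_t^2\mid\text{past}]+L.\tag{5}
$$

This is Markov's inequality for the associated exponential supermartingale. Here the past includes only the marks already read, so the next mark read from station $i$ has conditional law $\mu_i$. We apply (5) a total of $n+3$ times and work on the event that all applications hold.

Let $w_s$ be the station weights in force at step $s$, and define

$$
r_s=\sum_iw_{s,i}\theta_{s,i},\qquad r=\frac1S\sum_sr_s,\qquad A=\frac1S\sum_{s,i}w_{s,i}\ell_i(p_s).
$$

The sampling rule gives $\mathbb E[\xi_s^2\mid\text{past}]\le\eta r_s$. Since $\xi_s\le1$, (5) yields

$$
V\le2\eta Sr+L.\tag{6}
$$

*The weights on models.* Let $x_s(h)=\xi_s\ell(h,z)$ for the mark $z$ read at step $s$, and let $x_s=0$ if none is read. Let $q^*$ attain $v^*$, and put $X_s=\langle q^*-p_s,x_s\rangle$. Applying (4) to the gains $-x_s$ and averaging over $q^*$ gives $\sum_sX_s\ge-d-V$. Also $|X_s|\le\xi_s$, and

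$$
\mathbb E[X_s\mid\text{past}]=\eta\sum_iw_{s,i}(1-\theta_{s,i})\big(\ell_i(q^*)-\ell_i(p_s)\big)\le\eta\Big(v^*-\sum_iw_{s,i}\ell_i(p_s)+r_s\Big).
$$

Thus (5) gives $-d-V\le\eta S(v^*-A+2r)+L$. Using (6) and $\eta^2S\ge\max\{d,L\}$, we obtain

$$
A\le v^*+4r+3\eta.\tag{7}
$$

*The weights on stations.* Let $\hat\ell_i=B^{-1}\sum_t\ell(\bar p_t,z_{t,i})$. Let $\hat A$ be the average over blocks of $\sum_iw_i\ell(\bar p_t,z_{t,i})$, using the weights in force during each block. Apply (5) to $-\eta\ell(\bar p_t,z_{t,i})$ for each $i$, and to $\eta\sum_iw_i\ell(\bar p_t,z_{t,i})$. Since $\eta^2B\ge L$,

$$
\ell_i(q)\le\hat\ell_i+2\eta,\qquad\hat A\le A+2\eta.
$$

The gains used to update $w$ lie in $[-5\eta,\eta]$. Dividing (4) by $\eta B$ and using Lemma 1 gives

$$
\hat\ell_i-15\eta\le\hat A-5r+26\eta.
$$

Combining these inequalities with (7), we find

$$
\max_i\ell_i(q)+r\le v^*+48\eta.\tag{8}
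$$

This proves the accuracy claim. By the definition of $v^*$ we also have $\max_i\ell_i(q)\ge v^*$, so (8) implies $r\le48\eta$. Now (6) gives $V\le97\eta^2S$. $\square$

**Theorem 1 (Upper bound).** *For every task, every $P\ge1$ and all $\epsilon,\delta\in(0,1)$, Algorithm 1 uses at most $P$ cycles and is accurate with probability at least $1-\delta$. It records $O((L+d/P^3)/\epsilon^2)$ events per station in the first cycle, and $O((d+L)/\epsilon^2)$ events in total afterwards. Its expected observation time is*

$$
O\!\left(\frac1{\epsilon^2}\Big(\frac d{\lambda_{\min}}+\Lambda\ln\frac n\delta+\frac{\Lambda d}{P^3}\Big)\right).
$$

*Proof.* Work on the event of Lemma 2. A station with stake $1$ is never read. Hence emptying a reserve at tier $j$ requires reading $4^jm$ marks, each with stake at least $\eta Q2^{-j}$. This contributes at least $m\eta^2Q^2$ to $V$. The number of reserves emptied is therefore at most $97S/(mQ^2)<Q$.

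There are also at most $Q-1$ scheduled resupplies. Including the first cycle, the total is at most $2Q-1\le P$, so the cutoff is not reached.

The event counts follow from Lemma 1, the definitions of $B$ and $m$, and $S\le2(d+L)/\eta^2$. The time bound follows from (2) and $1/\lambda_{\min}\le\Lambda$. $\square$

### 4.2 A Hidden Chain of Stations

Put $P^*=\min\{d,n\}^{1/3}$. The lower bound needs the following conditions.

**Assumption 1.** *$d\ge20$ and $\epsilon\min\{P,P^*\}\le1/48$.*

Fix integers $R\ge1$ and $M\ge2^{28}$ with $\gamma:=12R\epsilon\le1$. Fix disjoint nonempty groups of stations $G_1,\dots,G_R$. We call their indices *levels*.

**The class.** The domain is the disjoint union of $\mathcal X_0=\{\circ\}$ and the regions $\mathcal X_k=\{-1,1\}^{[M]^k}$ for $1\le k\le R$. Thus a point of $\mathcal X_k$ assigns a sign to every word of length $k$. For $a\in[M]^R$, define

$$
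h_a(\circ)=1,\qquad h_a(x)=x(a_1,\dots,a_k)\quad(x\in\mathcal X_k).
$$

The class has $M^R$ members.

**The distributions.** Draw $a$ uniformly. Independently, draw one *active* station $J_k$ from each $G_k$, with probability proportional to $1/\lambda_i$. A station in $G_k$ generates a mark by choosing one of these rows uniformly.

| Point $x$ | Mean label given $x$, inactive station | Mean label given $x$, station $J_k$ |
|---|---|---|
| $\circ$ | $\gamma$ | $\gamma$ |
| uniform on $\mathcal X_k$ | $0$ | $\gamma h_a(x)$ |
| uniform on $\mathcal X_{k-1}$ | $0$ | $-\gamma h_a(x)$ |

Stations outside the groups follow the inactive rule for $k=1$. Let $\mathbb P$ be the joint law of this instance and the run of a given policy.

Describe the output classifier by its mean prediction $g(x)\in[-1,1]$. Its error at a station is $(1-\mathbb E[yg(x)])/2$, and we call $\mathbb E[yg(x)]$ its *score*. Let $u_k$ be the average of $gh_a$ over $\mathcal X_k$, and let $\mathcal S$ be the event $u_R\ge1/2$.

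**Lemma 3 (Accuracy identifies the word).** *An accurate output implies $\mathcal S$. For any fixed $g$, at most four words $a$ satisfy $u_R\ge1/2$.*

*Proof.* The score of $g$ at $J_k$ is $\gamma(u_0+u_k-u_{k-1})/3$. The classifier $h_a$ has score $\gamma/3$ at every station, so an accurate output has score at least $\gamma/3-2\epsilon$ everywhere. Summing over the active stations gives
$$(R-1)u_0+u_R\ge R-6R\epsilon/\gamma=R-\tfrac12.$$
Since $u_0\le1$, the first claim follows. The functions $h_a$ are orthonormal on $\mathcal X_R$, so Bessel's inequality gives the second. $\square$

Collect all arrival times and the policy's coins into a seed $\omega$, which is independent of the instance. The seed and the first $t$ recorded marks determine whether the mission ends without another mark. If it does, they determine $g$. If it does not, they determine the station and cycle of the next mark. From now on, time counts recorded marks.

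Set
$$b=\left\lfloor\frac{\ln M}{6\gamma^2}\right\rfloor\ge\frac{\ln M}{12\gamma^2}.$$
Let $Z_k(t)$ be the number of marks from $J_k$ among the first $t$. Level $j$ is *exposed* at time $t$ if

$$
\sum_{k=j+1}^{l}Z_k(t)>\frac b2(l-j)\quad\text{for some }l\in\{j+1,\dots,R\}.\tag{9}
$$

Let $\tau_j$ be the first time at which $Z_j=b$, or level $j$ is exposed, or the mission ends. Let $\mathcal E_j$ be the event that $j$ is exposed at $\tau_j$. Let $\mathcal F_j$ be the event that the mission ends at $\tau_j$.

Define a comparison law $\mathbb Q_j$ by making all labels in $\mathcal X_j,\dots,\mathcal X_R$ fair coins. Under $\mathbb Q_j$, the whole run is independent of $(a_j,\dots,a_R)$ and $(J_{j+1},\dots,J_R)$.

**Lemma 4 (Later levels remain hidden).** *For each level $j$:*

*(a) If an event is determined by $\omega$, the active stations and the first $\tau_j$ marks, then its probabilities under $\mathbb P$ and $\mathbb Q_j$ differ by at most $M^{-1/4}$.*

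*(b) $\mathbb P(\mathcal F_j\cap\mathcal S)\le2M^{-1/4}$.*

*Proof.* Condition on $\omega$, all active stations, and $a_1,\dots,a_{j-1}$. For a completion $a$ of this prefix, let $Y_a(t)$ be the likelihood ratio of the first $t$ marks relative to $\mathbb Q_j$. It is a product of factors $1\pm\gamma yh_a(x)$, one for each mark from an active station that lies in some $\mathcal X_k$ with $k\ge j$. The sign is positive at $J_k$ and negative at $J_{k+1}$.

Suppose the longest common prefix of completions $a$ and $a'$ has length $j-1+s$. Under $\mathbb Q_j$, condition on the past and on the region $\mathcal X_k$ of such a mark. The product of its two factors has mean $1+\gamma^2$ if $k\le j-1+s$, and mean $1$ otherwise. Hence
$$Y_a(t)Y_{a'}(t)(1+\gamma^2)^{-C(t)}$$
is a nonnegative martingale, where $C(t)$ counts the marks from active stations in regions $j,\dots,j-1+s$.

If $s=0$, then $C=0$. Otherwise these marks come from $J_j,\dots,J_{\min\{j+s,R\}}$, and the definition of $\tau_j$ gives $C(\tau_j)\le b+bs/2+1\le3bs$. By optional stopping,

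$$
\mathbb E_{\mathbb Q_j}[Y_a(\tau_j)Y_{a'}(\tau_j)]\le e^{3b\gamma^2s}\le M^{s/2}.\tag{10}
$$

Two independent uniform completions share at least $s$ further letters with probability $M^{-s}$. The likelihood ratio averaged over completions therefore has second moment at most
$$1+\sum_{s\ge1}M^{-s/2}\le1+2M^{-1/2}.$$
Its mean is $1$, so Cauchy–Schwarz proves (a).

For (b), put $s=R-j+1$. Lemma 3 gives $\mathbb Q_j(\mathcal S)\le4M^{-s}$. On $\mathcal F_j$ the output is determined by time $\tau_j$. Cauchy–Schwarz and (10) with $a'=a$ give

$$
\mathbb P(\mathcal F_j\cap\mathcal S)=\mathbb E_{\mathbb Q_j}\big[Y_a(\tau_j)\mathbf 1_{\mathcal F_j\cap\mathcal S}\big]\le\big(M^{s/2}\cdot4M^{-s}\big)^{1/2}\le2M^{-1/4}.\qquad\square
$$

Call level $j$ *ordinary* if $Z_j(\tau_j)=b$ and $j$ is not exposed at $\tau_j$. Otherwise call it *skipped*. If $j$ is skipped, then $\mathcal E_j$ or $\mathcal F_j$ occurs.

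**Lemma 5 (Counting levels).**

*(a) For any nonnegative counts $Z_1,\dots,Z_R$, at most $(2/b)\sum_kZ_k$ levels satisfy (9).*

*(b) Suppose the groups are stretches of the route, met in the order $G_R,\dots,G_1$. Then every run with at most $P$ cycles skips at least $(R-P)/2$ levels.*

*Proof.* (a) Take the smallest exposed $j$ and a witness $l$ in (9). Charge the $l-j$ indices $j,\dots,l-1$ to $Z_{j+1}+\dots+Z_l$. Repeat with the smallest exposed index that is at least $l$. The sums charged involve disjoint sets of counts.

(b) For ordinary $j$, let $c_j$ be the cycle in which $Z_j$ reaches $b$. At that moment the robot has already passed every $G_k$ with $k>j$ in this cycle. Thus each ordinary $k>j$ with $c_k\le c_j$ has $Z_k(\tau_j)\ge b$. Since $j$ is not exposed, such indices make up at most half of any interval $\{j+1,\dots,l\}$.

Build a sequence starting from the smallest ordinary level. From $j$, move to the smallest ordinary $k>j$ with $c_k>c_j$, as long as one exists. The sequence has at most $P$ terms. All levels before its first term are skipped. In each gap between terms, and after the last term, at least half the levels are skipped by the preceding paragraph. If there is no ordinary level, the claim is immediate. $\square$

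### 4.3 Lower Bounds on Observation Time

**Lemma 6 (Cost of using few cycles).** *Suppose $48P\epsilon\le1$, $d\ge40P$ and $1/\lambda_{\min}\le\Lambda/(4P)$. There is a binary classification task with the following property. Any policy that uses at most $P$ cycles, and is accurate with probability at least $1/2$ on every instance, has expected observation time $\Omega(\Lambda d/(P^3\epsilon^2))$ on some instance.*

*Proof.* Take $R=2P$ and $M=\lfloor e^{d/R}\rfloor$. Then $M\ge2^{28}$, $\ln M\ge d/(2R)$, $M^R\le e^d$ and $\gamma=24P\epsilon\le1$.

Give station $i$ weight $1/\lambda_i$. Walk along the route, closing a stretch whenever its weight reaches $\Lambda/(2R)$. Each stretch weighs less than $\Lambda/R$, so we can form $R$ of them. Name them $G_R,\dots,G_1$ in the order met. Let $\bar T$ be the expected observation time under $\mathbb P$.

For a vector $N$ of event counts at all stations, let $\rho_j(N)$ be the probability that (9) holds with $Z_k=N_{J'_k}$. Here $(J'_k)$ is a fresh independent copy of the active stations. The function $\rho_j$ is nondecreasing in $N$, and $\rho_j(0)=0$. Lemma 5(a) gives

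$$
\sum_j\rho_j(N)\le\frac2b\sum_k\mathbb E_{J'}N_{J'_k}\le\frac{4R}{b\Lambda}\sum_i\frac{N_i}{\lambda_i}.\tag{11}
$$

Let $N(t)$ be the counts at time $t$, and let $N^{\rm end}$ be the final counts. We claim that

$$
\mathbb Q_j\big(\mathcal E_j,\ \rho_j(N(\tau_j))\le1/32\big)\le1/32.\tag{12}
$$

To see this, condition on the whole run, and let $\sigma$ be its last time with $\rho_j(N(\sigma))\le1/32$. Under $\mathbb Q_j$, the stations $J_{j+1},\dots,J_R$ still have their prior law. So level $j$ is exposed at $\sigma$ with conditional probability $\rho_j(N(\sigma))\le1/32$. The event in (12) implies $\tau_j\le\sigma$, and exposure persists once it occurs. This proves (12).

By Lemma 4(a) and monotonicity,
$$\mathbb P(\mathcal E_j)\le\mathbb P\big(\rho_j(N^{\rm end})>1/32\big)+\tfrac1{32}+M^{-1/4}.$$
Add Lemma 4(b), and note that $1/32+3M^{-1/4}\le1/16$. Summing over $j$ and using Markov's inequality, (11) and (2), we get

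$$
\mathbb E\big[\mathbf 1_{\mathcal S}\cdot\#\{\text{skipped levels}\}\big]\le\frac R{16}+\frac{128R\bar T}{b\Lambda}.
$$

By Lemmas 3 and 5(b), the left side is at least $\frac12\cdot\frac R4$. Therefore $\bar T\ge b\Lambda/2048$. Finally, $b\ge\ln M/(12\gamma^2)=\Omega(d/(P^3\epsilon^2))$. $\square$

The other two terms of (1) are versions of known bounds [5] with unequal sampling costs. We include proofs for completeness.

**Lemma 7 (Cost with unlimited cycles).** *If $d\ge20$ and $\epsilon\le1/48$, there is a binary classification task on which every valid policy has worst-case expected observation time $\Omega((d/\lambda_{\min}+\Lambda)/\epsilon^2)$.*

*Proof.* It suffices to obtain each term separately. For the first, use the construction with $R=1$, $M=\lfloor e^d\rfloor$, and $G_1$ consisting of a slowest station. Level $1$ is never exposed. Since $\mathbb P(\mathcal S)\ge2/3$, Lemma 4(b) shows that $Z_1$ reaches $b$ with probability at least $1/2$. By (2), the expected time is at least $b/(2\lambda_{\min})=\Omega(d/(\lambda_{\min}\epsilon^2))$.

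For the second term, use two equally likely points $\circ,\bullet$. Take the two classifiers with $h_\pm(\circ)=1$ and $h_\pm(\bullet)=\pm1$. Put $\kappa=8\epsilon$, and describe a station by its mean labels at the two points. In the base instance, a fastest station $i_0$ has means $(2\kappa,\kappa)$, and all others have $(3\kappa,0)$. The classifier $h_+$ scores $3\kappa/2$ everywhere, so accuracy at $i_0$ forces $g(\bullet)\ge1/2$.

Now change one station $i\ne i_0$ to $(0,-\kappa)$. Then $h_-$ scores at least $\kappa/2$ everywhere, so accuracy at $i$ forces $g(\bullet)\le-1/2$. The relative entropy from the old to the new mark law at $i$ is at most $6\kappa^2$.

By the change-of-measure inequality [14, Lemma 1], the expected number of marks from $i$ in the base instance, times this divergence, is at least the binary relative entropy between the two probabilities of any terminal event. For the event $g(\bullet)\ge1/2$, this gives $6\kappa^2\,\mathbb E N_i\ge(\ln2)/3$. Since $\sum_{i\ne i_0}1/\lambda_i\ge\Lambda/2$, (2) completes the proof. $\square$

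**Theorem 2 (Lower bound).** *Under Assumption 1, for every rate vector and even when the rates are known,*

$$
T^*_{\rm obs}(P)=\Omega\!\left(\frac1{\epsilon^2}\Big(\frac d{\lambda_{\min}}+\Lambda+\frac{\Lambda d}{P^3}\Big)\right).
$$

*The bound holds for binary classification with arbitrary randomized outputs.*

*Proof.* Lemma 7 gives the first two terms, and Lemma 6 gives the third when its hypotheses hold. If one of them fails, the third term is dominated by the first two:

- If $48P\epsilon>1$, Assumption 1 gives $P>P^*$, so $\Lambda d/P^3\le\max\{\Lambda,\Lambda d/n\}\le\Lambda+d/\lambda_{\min}$.
- If $d<40P$, then $\Lambda d/P^3\le40\Lambda$.
- If $1/\lambda_{\min}>\Lambda/(4P)$, then $\Lambda d/P^3\le4d/\lambda_{\min}$. $\square$

## 5 Results

We apply the theorems in two settings: missions in which travel time is charged, and learning with a limited number of sampling rounds.

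### 5.1 Total Mission Time

**Corollary 1 (Shortest mission).** *Suppose $d\ge20$ and $\epsilon\le1/(48P^*)$. Put $T_0=D^{3/4}(\Lambda d/\epsilon^2)^{1/4}$. Then*

$$
T^*_{\rm tot}=\Omega\!\left(D+T_0+\frac{d/\lambda_{\min}+\Lambda}{\epsilon^2}\right).
$$

*A policy that knows $D$ but not the rates attains this order, with $\Lambda\ln n$ in place of $\Lambda$ in the last term.*

*Proof.* For the upper bound, first drive one cycle and record two events per station. Let $\hat\Lambda$ be half the time spent waiting. The ratio $\hat\Lambda/\Lambda$ is a convex combination of variables distributed as $\mathrm{Gamma}(2,1)/2$. It has mean $1$, and convexity gives $\mathbb E[\Lambda/\hat\Lambda]\le2$.

Run Algorithm 1 with $\delta=1/3$ and $P=\lceil(\hat\Lambda d/(D\epsilon^2))^{1/4}\rceil$. Jensen's inequality gives
$$\mathbb E[PD]\le D+T_0,\qquad\mathbb E\big[\Lambda d/(P^3\epsilon^2)\big]\le2T_0.$$
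Theorem 1 now gives the claim.

For the lower bound, every mission costs at least $D$, and Lemma 7 supplies the last term. It remains to obtain $T_0$ when $T_0>D$. Put $P=\lceil T_0/D\rceil$, so that $\Lambda d/(P^3\epsilon^2)\ge T_0/8$. If a hypothesis of Lemma 6 fails, the proof of Theorem 2 shows that Lemma 7 already gives $\Omega(T_0)$.

Otherwise take the task of Lemma 6. If some instance makes the expected number of cycles at least $P/6$, travel costs at least $T_0/6$. If none does, Markov's inequality shows that the policy, cut off after $P$ cycles, is still accurate with probability at least $1/2$ on every instance. Lemma 6 then gives $\Omega(T_0)$. $\square$

### 5.2 Rounds of Adaptive Sampling

In the model of [8], a learner chooses at the start of each round how many samples to draw from each distribution. Every $P$-round learner can be run as a $P$-cycle policy. Conversely, Algorithm 1 is a $P$-round learner, because its quotas are fixed before each cycle. Setting all rates to $1$ in Theorems 1 and 2 gives the following.

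**Corollary 2 (Finite classes).** *For classes of at most $e^d$ models, $P$-round agnostic multi-distribution learning is possible with*

$$
O\!\left(\frac{d+n\ln n+dn/P^3}{\epsilon^2}\right)
$$

*samples. Under Assumption 1, it requires $\Omega((d+n+dn/P^3)/\epsilon^2)$ samples in the worst case, even in expectation.*

In particular, $\lceil P^*\rceil$ rounds recover the sample bound of [5]. Under Assumption 1, a learner that uses at most $\alpha(d+n)/\epsilon^2$ samples needs $\Omega(P^*/\alpha^{1/3})$ rounds. Taking $d=n$ and $\epsilon=n^{-1/3}/48$ shows that no algorithm combines polylogarithmic sample overhead with $n^{o(1)}$ rounds.

Below, $\tilde O$ hides logarithmic factors in $d$, $n$ and $1/\epsilon$, and we make the usual measurability assumptions on infinite classes.

**Corollary 3 (VC classes).** *A binary class of VC dimension $d$ can be learned in $P$ rounds with*

$$
\tilde O\!\left(\frac{d+n+dn/P^3}{\epsilon^2}+\frac{dn}{\epsilon}\right)
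$$

*samples. If $d\ge29$ and $\epsilon\le1/(48\min\{P,P^*\}^3)$, this is optimal in the worst case up to logarithmic factors.*

*Proof.* In the first round, draw an additional $m_0=\tilde O(d/\epsilon)$ samples per station. The disagreement sets of pairs of hypotheses have VC dimension $O(d)$. By the $\epsilon$-net theorem [15] and a union bound, with probability at least $5/6$, any two hypotheses that agree on all these samples disagree with probability at most $\epsilon/2$ at every station.

Keep one hypothesis for each labeling of the pooled samples. By Sauer's lemma, the logarithm of the number kept is at most $d'=d\ln(nm_0+1)$. This bound is known in advance, so the first-round quotas of Algorithm 1 can be collected in the same round. Apply Theorem 1 with $d'$, accuracy $\epsilon/2$ and $\delta=1/6$.

For the lower bound, a class of at most $2^d$ hypotheses has VC dimension at most $d$, so Theorem 2 applies with $d\ln2\ge20$. The condition on $\epsilon$ ensures that the other terms dominate $dn/\epsilon$. $\square$

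## 6 Conclusion

When a patrol collects data to train one model for all stations, balanced collection is worst-case optimal in order for a constant number of cycles and small $\epsilon$. With $P$ cycles, a balanced first pass smaller by a factor of order $P^3$ suffices, down to $O(\epsilon^{-2}\log n)$ events per station, provided later cycles resupply the stations that the learner uses. Under Assumption 1 the cubic rate cannot be improved, whatever the event rates.

Three questions remain. Our bounds differ by a factor of $\log n$ in one term. For infinite VC classes, we do not know whether the term $dn/\epsilon$ is needed when $\epsilon$ is large, and there the algorithm of [8] can be better than ours. Finally, Algorithm 1 keeps a weight for every model, and we do not know whether the same trade-off can be attained with only an empirical risk minimization oracle.
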